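\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathscr C}
\newcommand{\PP}{\mathscr P}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}[2]{D_{\rm KL}(#1\,\|\,#2)}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A\arabic{lemmaA}}

\title{Convergence of Implicit KL Proximal Descent\\ via Comparison with a Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao, Huang and Yang showed that implicit KL proximal descent (IKLPD) minimizes a convex functional of a probability measure at rate $O(1/k)$, and converges geometrically under strong convexity relative to the Kullback--Leibler divergence. Their proof rests on the Euler--Lagrange equation of the implicit step. We give a short, complete proof that uses no optimality equation and differentiates nothing. The iterate is compared with a mixture of itself and the target, and Fatou's lemma removes the mixture. The argument applies on any measurable space and allows nonsmooth objectives and convex constraints. It also controls the last iterate and gives the optimal contraction factor $(1+\lambda\tau)^{-1}$.
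\end{abstract}

\section{Introduction}

Statistical procedures often ask for a probability measure on a parameter space $\Theta$ that minimizes a functional $\F$ which is convex along mixtures. Yao, Huang and Yang~\cite{YHY} study the proximal point method for such problems, with the Kullback--Leibler (KL) divergence as the penalty, and call it IKLPD. Two applications guide their work.

\medskip
\noindent\textbf{Example 1 (Mixture likelihoods):} The non-parametric maximum likelihood estimator of a mixing law minimizes the convex functional $\F(\rho)=-\frac1n\sum_{i}\log\int p(X_i\,|\,\theta)\,\dd\rho(\theta)$. The minimizer is often discrete.

\medskip
\noindent\textbf{Example 2 (Posterior computation):} A posterior $\pi$ minimizes $\F(\rho)=\KL{\rho}{\pi}$, which is $1$-strongly convex relative to the KL divergence.

\medskip
The main theorem of~\cite{YHY}, their Theorem~2, gives a polynomial rate for convex $\F$ and a geometric rate for relatively strongly convex $\F$. Its proof starts from the equation
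\begin{equation}\label{eq:EL}
\frac{\delta\F}{\delta\rho}(\rho_k)+\frac1{\tau_k}\log\frac{\rho_k}{\rho_{k-1}}=\text{constant}
\end{equation}
for the iterates $\rho_k$, and integrates it against $\rho^\ast-\rho_k$, where $\rho^\ast$ is the minimizer. The algebra that follows is brief. The analytic work lies in~\eqref{eq:EL}, which is quoted there without proof. To establish and use it, one has to show that $\rho_k>0$ almost everywhere on $\{\rho_{k-1}>0\}$, differentiate the divergence along suitable perturbations, pass to a pointwise equation, and check that the logarithm is $\rho^\ast$-integrable. These steps need care: even for a positive initial density, the implicit step may have no first variation in the sense of~\cite{YHY} (Appendix~\ref{app:examples}).

\medskip
\noindent\textbf{Our contributions.} We prove the theorem without any of these four steps. We apply convexity at the mixture $m=(1-t)\rho_k+t\rho^\ast$ rather than at $\rho_k$. Seen from $m$, the measures $\rho_k$ and $\rho^\ast$ lie in opposite directions, so the linear terms cancel on averaging and never have to be identified. The minimality of $\rho_k$ enters as a plain comparison of two values. The whole proof is Lemma~\ref{lem:growth} and the few lines after it in Appendix~\ref{app:main}. Its only outside tools are Fatou's lemma and $\log x\le x-1$. The same computation also shows that the iterates exist, which~\cite{YHY} assumes. We do not treat the continuous-time, inexact or stochastic variants of the method.

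\medskip
\noindent\textbf{More related works.} Lemma~\ref{lem:growth} is a three-point inequality. In finite dimensions, Chen and Teboulle~\cite{CT} obtain this inequality, and the last-iterate rate, from the optimality condition and the three-point identity. The factor $1+\lambda\tau$ is also familiar there; see, e.g., \cite[Appendix~F.3]{Lep}. The same route is taken in~\cite{YHY} and, for laws of diffusions, in~\cite[Section~3.4.3]{BCRW}. Aubin-Frankowski, Korba and L\'eger~\cite[Lemma~3]{AKL} prove a version for measures with a calculus of directional derivatives, which we do not need.

The devices that replace differentiation are classical, and we claim only their use for this theorem. Identity~\eqref{eq:comp} below is the compensation identity. Tops{\o}e~\cite{Top} combined it with lower semicontinuity to prove the Pythagorean inequality for information projections, which is the case $\F=0$ of our lemma. The existence argument is that of Csisz\'ar~\cite{Csi}. For squared distances, testing a proximal point along a curve towards a competitor is the method of Ambrosio, Gigli and Savar\'e~\cite[Section~4.1]{AGS}. The closest recent work is by Aubin-Frankowski, Sodini and Stefanelli~\cite[Section~3.2]{ASS}, who extend that theory to general costs through compatibility conditions between the energy and the cost. Their costs are finite-valued, which for the KL divergence they arrange by restricting the measures, for instance to densities between two positive constants. The theorem of~\cite{YHY} has no such restriction, and the direct argument below needs none.

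\section{Relative Convexity and the Implicit KL Step}

Let $\PP(\Theta)$ be the set of probability measures on a measurable space $\Theta$. If $\mu$ and $\nu$ have densities with respect to a measure $\sigma$, we denote the densities by the same letters and set
\[
\KL{\nu}{\mu}=\int\nu\log\frac{\nu}{\mu}\,\dd\sigma .
\]
The value does not depend on $\sigma$. Here $a\log(a/b)$ is $0$ if $a=0$, and $+\infty$ if $a>0=b$. The elementary bound
\begin{equation}\label{eq:log}
a\log(a/b)\ge a-b\qquad(a,b\ge0)
\end{equation}
shows that the integrand has an integrable negative part and that $\KL{\nu}{\mu}\in[0,\infty]$.

Fix a convex set $\C\subset\PP(\Theta)$ and a functional $\F:\C\to\mathbb R$. For $\lambda\ge0$, call $\F$ \emph{$\lambda$-relative strongly convex} if for every $m\in\C$ there is a function $g_m$ such that
\begin{equation}\label{eq:convex}
\F(\rho)\ge\F(m)+\int g_m\,\dd(\rho-m)+\lambda\KL{\rho}{m}
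\end{equation}
for all $\rho\in\C$ bounded by a multiple of $m$. The definition in~\cite{YHY} is stronger: it requires $g_m$ to be the first variation $\frac{\delta\F}{\delta\rho}(m)$ and does not restrict $\rho/m$. Appendix~\ref{app:setting} gives the set $\C$ that corresponds to their setting.

Starting from $\rho_0\in\PP(\Theta)$, with step sizes $\tau_k>0$, IKLPD computes
\begin{equation}\label{eq:step}
\rho_k\in\argmin_{\rho\in\C}\G_k(\rho),\qquad
\G_k(\rho):=\tau_k\F(\rho)+\KL{\rho}{\rho_{k-1}},\qquad k\ge1 .
\end{equation}

\section{Theoretical Results}

We state the rates first and then turn to the existence of the iterates. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Convergence of IKLPD}

\begin{ass}[Solvable steps]\label{ass:exist}
The minimum in~\eqref{eq:step} is attained for every $k\ge1$.
\end{ass}

\begin{ass}[Convexity]\label{ass:convex}
The functional $\F$ satisfies~\eqref{eq:convex} with some $\lambda\ge0$.
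\end{ass}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:exist} and~\ref{ass:convex}, the following hold for every $k\ge1$.

\noindent(1) If $\rho^\ast$ minimizes $\F$ on $\C$, then
\[
\KL{\rho^\ast}{\rho_k}\le\KL{\rho^\ast}{\rho_0}\prod_{\ell=1}^k(1+\lambda\tau_\ell)^{-1}.
\]
\noindent(2) For every $\rho\in\C$,
\[
\F(\rho_k)-\F(\rho)\le\frac{\KL{\rho}{\rho_0}}{\tau_1+\dots+\tau_k}.
\]
\end{theorem}

\begin{rem}
This contains Theorem~2 of~\cite{YHY}. For $\tau_\ell\equiv\tau$, part~(1) gives the factor $(1+\lambda\tau)^{-k}$, which is at most their $(1+\lambda\tau/2)^{-k}$. The difference arises because their proof uses only $\lambda/2$ of the modulus $\lambda$ in their definition. The factor in~(1) cannot be lowered (Appendix~\ref{app:examples}). Part~(2) with $\rho=\rho^\ast$ is their second bound, with the last iterate in place of the best one.
\end{rem}

\begin{rem}
Assumption~\ref{ass:convex} is used only through the inequality~\eqref{eq:chord} below. For $\lambda=0$ this is ordinary convexity, as in Example~1. For Example~2 it holds with $\lambda=1$, by~\eqref{eq:comp} with $\sigma=\pi$. In both examples one can therefore take $\C$ to be the set where $\F$ is finite, and no first variation has to be computed.
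\end{rem}

If $\rho^\ast$ is discrete and $\rho_0$ has a density, then $\KL{\rho^\ast}{\rho_0}=\infty$. The freedom to choose $\rho$ in part~(2) handles this case. Write $W_1$ for the $1$-Wasserstein distance on $\Theta\subset\mathbb R^d$.

\begin{ass}[$W_1$-continuity at the minimizer]\label{ass:W1}
For some $L>0$ and all $\rho\in\C$, we have $\F(\rho)-\F(\rho^\ast)\le L\,W_1(\rho,\rho^\ast)$.
\end{ass}

\begin{theorem}\label{thm:singular}
Under Assumptions~\ref{ass:exist}--\ref{ass:W1}, for every $\rho\in\C$ and $k\ge1$,
\[
\F(\rho_k)-\F(\rho^\ast)\le\frac{\KL{\rho}{\rho_0}}{\tau_1+\dots+\tau_k}+L\,W_1(\rho,\rho^\ast).
\]
\end{theorem}

\begin{rem}
This is the last-iterate form of the bound reached in the proof of~\cite[Theorem~3]{YHY}. The statement printed there has $L/2$ in place of $L$, and fails with that constant (Appendix~\ref{app:examples}).
\end{rem}

\subsection{Existence of the Iterates}

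\begin{prop}\label{prop:exist}
Let Assumption~\ref{ass:convex} hold. Suppose that $\F$ is bounded below, that each set $\{\rho\in\C:\F(\rho)\le c\}$ is closed in total variation, and that $\KL{\rho}{\rho_0}<\infty$ for some $\rho\in\C$. Then every step~\eqref{eq:step} has exactly one solution.
\end{prop}

\begin{rem}
These conditions hold when $\F$ is real-valued, weakly lower semicontinuous and has a minimizer, with $\C$ as in Appendix~\ref{app:setting}. In that case Assumption~\ref{ass:exist} can be dropped. The proof of Theorem~\ref{thm:main} does not use the proposition.
\end{rem}

\appendix
\numberwithin{equation}{section}
\begin{center}{\bf\Large Appendix}\end{center}

Appendix~\ref{app:facts} matches our setting with that of~\cite{YHY} and supplies the examples mentioned above. Appendix~\ref{app:proofs} contains the proofs and can be read without it.

\section{Backgrounds and Facts}\label{app:facts}

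\subsection{The setting of Yao, Huang and Yang}\label{app:setting}

In~\cite{YHY}, $\Theta\subset\mathbb R^d$, the functional is a map $\PP(\Theta)\to\mathbb R$, and $\rho_0$ lies in the set $\PP^r(\Theta)$ of measures with a Lebesgue density. Take $\C=\PP(\Theta)$ if $\lambda=0$, and $\C=\PP^r(\Theta)$ if $\lambda>0$. Their iterates minimize $\G_k$ over $\PP(\Theta)$. Since $\G_k(\rho_k)\le\G_k(\rho_{k-1})<\infty$, we have $\rho_k\ll\rho_{k-1}$. Hence the iterates lie in $\C$ and satisfy~\eqref{eq:step}.

Their formal definition of the first variation~\cite[Appendix~A.1]{YHY} also accommodates convex functionals that take the value $+\infty$. There $\rho$ is called \emph{regular} for $\F$ if $\F$ is finite at every proper mixture of $\rho$ with a bounded, compactly supported density, and first variations are defined only at regular measures. In this case, keep in $\C$ only the regular measures at which $\F$ is finite. This set is convex because $\{\F<\infty\}$ is convex. That it contains $\rho_k$ and $\rho^\ast$ is presupposed in~\cite{YHY}, where the convexity inequality is applied to this pair.

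\subsection{Three examples}\label{app:examples}

Let $\Theta=[0,1]$, and let $\pi$ be the uniform distribution.

\paragraph{An implicit step with no regular point.}
Take $\rho_0(\theta)\propto e^{-1/\theta}$ and $\F(\rho)=(\int\theta\,\dd\rho-\frac34)^2$. The uniform law on $[\frac12,1]$ is a minimizer at finite divergence from $\rho_0$, so the convergence theorem has content. However, $\int_0^1\theta^{-1}\dd\theta=\infty$ gives $\KL{\varepsilon\rho+(1-\varepsilon)\pi}{\rho_0}=\infty$ for all $\rho$ and all $\varepsilon\in(0,1)$. Thus no measure is regular for $\G_1$, and a derivation of~\eqref{eq:EL} would need a different class of perturbations.

\paragraph{The contraction factor is optimal.}
Take $\F=\lambda\KL{\cdot}{\pi}$, and let $\rho_0$ equal $e^{a}/\cosh a$ and $e^{-a}/\cosh a$ on the two halves of $\Theta$. Up to an additive constant, $\G_k$ is $1+\lambda\tau_k$ times the divergence from the density proportional to $\rho_{k-1}^{1/(1+\lambda\tau_k)}$. Hence $\rho_k\propto\rho_0^{\,q}$ with $q=\prod_{\ell\le k}(1+\lambda\tau_\ell)^{-1}$, and
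\[
\frac{\KL{\pi}{\rho_k}}{\KL{\pi}{\rho_0}}=\frac{\log\cosh(qa)}{\log\cosh a}\longrightarrow q\qquad(a\to\infty).
\]

\paragraph{The constant $L$ cannot be halved.}
Take $\F(\rho)=\int\theta\,\dd\rho=W_1(\rho,\delta_0)$, so that $\rho^\ast=\delta_0$ and $L=1$. Let $\rho=\rho_0=\pi$ and $\tau_1=1$. Then $\rho_1\propto e^{-\theta}$, and
\[
\F(\rho_1)-\F(\rho^\ast)=\frac{e-2}{e-1}>\frac14=\frac{\KL{\rho}{\rho_0}}{\tau_1}+\frac L2\,W_1(\rho,\rho^\ast).
\]

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Both parts come from the growth of $\G_k$ away from its minimizer, which is proved in Appendix~\ref{app:technical}.

\begin{lemmaA}\label{lem:growth}
Under Assumptions~\ref{ass:exist} and~\ref{ass:convex}, every $\nu\in\C$ satisfies
\[
\G_k(\nu)\ge\G_k(\rho_k)+(1+\lambda\tau_k)\KL{\nu}{\rho_k}.
\]
\end{lemmaA}

Fix $\rho\in\C$ and put $D_\ell=\KL{\rho}{\rho_\ell}$. We may assume $D_0<\infty$. The lemma with $\nu=\rho$, after dropping $\KL{\rho_\ell}{\rho_{\ell-1}}\ge0$, reads
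\begin{equation}\label{eq:rec}
\tau_\ell\big[\F(\rho_\ell)-\F(\rho)\big]+(1+\lambda\tau_\ell)D_\ell\le D_{\ell-1}.
\end{equation}
In particular every $D_\ell$ is finite. For $\rho=\rho^\ast$ the bracket is nonnegative, which proves~(1).

Summing~\eqref{eq:rec} gives $\sum_{\ell=1}^k\tau_\ell[\F(\rho_\ell)-\F(\rho)]\le D_0$. For $\ell\ge2$, the comparison $\G_\ell(\rho_\ell)\le\G_\ell(\rho_{\ell-1})$ gives $\F(\rho_\ell)\le\F(\rho_{\ell-1})$. So the last bracket in the sum is the smallest, which proves~(2).\qed

\subsection{Proof of Theorem~\ref{thm:singular}}

Add the inequality of Assumption~\ref{ass:W1} to that of Theorem~\ref{thm:main}(2).\qed

\subsection{Proofs of technical results}\label{app:technical}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $\G=\G_k$, $\tau=\tau_k$, $\sigma=\rho_{k-1}$ and $\mu=\rho_k$. We may assume $\G(\nu)<\infty$. Then $\G(\mu)<\infty$ too, so $\mu$ and $\nu$ have densities with respect to $\sigma$. For $0<t<1$ put $m=(1-t)\mu+t\nu\in\C$, and note that $\mu\le m/(1-t)$ and $\nu\le m/t$.

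Average~\eqref{eq:convex} over $\rho=\mu$ and $\rho=\nu$ with weights $1-t$ and $t$. The two integrals are $-tI$ and $(1-t)I$, where $I=\int g_m\,\dd(\nu-\mu)$. By~\eqref{eq:convex} neither is $+\infty$, so they are finite and cancel in the average. Hence
\begin{equation}\label{eq:chord}
(1-t)\F(\mu)+t\F(\nu)\ge\F(m)+\lambda t\,\KL{\nu}{m}.
\end{equation}
Average the pointwise identity $\rho\log\rho=\rho\log m+\rho\log(\rho/m)$ in the same way. By~\eqref{eq:log}, the result can be integrated term by term against $\sigma$, giving
\begin{equation}\label{eq:comp}
(1-t)\KL{\mu}{\sigma}+t\KL{\nu}{\sigma}=\KL{m}{\sigma}+(1-t)\KL{\mu}{m}+t\KL{\nu}{m}.
\end{equation}
Adding $\tau$ times~\eqref{eq:chord} to~\eqref{eq:comp} and dropping $\KL{\mu}{m}\ge0$, we get
\begin{equation}\label{eq:G}
(1-t)\G(\mu)+t\G(\nu)\ge\G(m)+t(1+\lambda\tau)\KL{\nu}{m}.
\end{equation}
Since $\mu$ minimizes $\G$, we have $\G(m)\ge\G(\mu)$. Subtracting $\G(\mu)$ and dividing by $t$ gives
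\[
\G(\nu)-\G(\mu)\ge(1+\lambda\tau)\int\nu\log\frac{\nu}{m}\,\dd\sigma .
\]
As $t\downarrow0$, the integrand tends pointwise to $\nu\log(\nu/\mu)$. By~\eqref{eq:log} it is at least $\nu-m\ge-\mu$, which is integrable. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Suppose that $\sigma=\rho_{k-1}$ has been constructed, and let $\G=\G_k$. Its infimum over $\C$ is finite: $\F$ is bounded below, and $\G$ is finite at the given $\rho$ if $k=1$ and at $\sigma$ if $k\ge2$. The derivation of~\eqref{eq:G} applies to any $\mu,\nu\in\C$ at which $\G$ is finite. Take $t=\frac12$ and use Pinsker's inequality $\|\nu-m\|_{L^1(\sigma)}^2\le2\KL{\nu}{m}$ (see~\cite{Csi}) to get
\[
\tfrac18\|\mu-\nu\|_{L^1(\sigma)}^2\le\G(\mu)+\G(\nu)-2\inf_{\C}\G .
\]
So there is at most one minimizer, and any minimizing sequence $(\mu_n)$ is Cauchy in $L^1(\sigma)$. Pass to a subsequence that converges in $L^1(\sigma)$ and almost everywhere to a density $\mu$. The values $\F(\mu_n)\le\G(\mu_n)/\tau_k$ are bounded above, so closedness of the sublevel sets gives $\mu\in\C$ and $\F(\mu)\le\liminf\F(\mu_n)$. Since $x\log x\ge-1$, Fatou's lemma gives $\KL{\mu}{\sigma}\le\liminf\KL{\mu_n}{\sigma}$. Hence $\mu$ minimizes $\G$.
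\end{proof}

\end{document}
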